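# Learning Two-Component Linear Mixed Models from Few Entries of a Bounded Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed models (LMMs) are fitted to designs so large that reading them is a major cost. We ask how much of an $n\times p$ design $X$ with entries in $[-1,1]$ must be read to fit the model with covariance $\sigma^2I+\tau XX^\top/p$. The variances lie in a fixed box, and the per-observation log-likelihood is to be maximized to a fixed additive accuracy.

When the response is drawn from the model, we give an algorithm that runs in $O(n\log^4n)$ time on every such design, whatever its width or condition number. At least $\Omega(n/\log^2n)$ entries are necessary. When the response is arbitrary, with mean square at most one, $n^2/(\log n)^{4+o(1)}$ entries are necessary and sufficient. Both lower bounds apply to adaptive algorithms, for $p\ge n$ and a sufficiently small constant error.

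## 1 Introduction

LMMs are a standard tool for estimating heritability and for association studies. The model most used there has two variance components, one for the noise and one for the kernel $K=XX^\top/p$. Exact likelihood methods form and diagonalize $K$ [KZW+08, LLL+11]. Moment methods are faster [Zho17, WS18], but still pass over all of $X$.

Tan, Roche, Zhou and Mukherjee [TRZM18] set the goal of learning such models with provable accuracy at a cost sublinear in $p$. They compress the covariates with a randomized Hadamard transform. The later steps are cheap in $p$, but the transform reads all $np$ entries. This leaves open how much of the design is needed.

Earlier work bears on this question in two ways. For random designs, explained variance can be estimated from few observations [Dic14, KV18], but those guarantees rest on assumptions about the distribution of the rows.

For arbitrary matrices, entry queries have been studied in the bounded entry model [BLWZ19, BCJ20], where [BCJ20] leaves the exact complexity of functions of the singular values open. Spectral moments can be estimated from partial data [KV17, KO17]. Yang [Yan26] combines deflation and polynomial approximation to obtain near-optimal linear sketches for Schatten norms; such sketches may read every entry. We know of no earlier method that fits the LMM on every bounded design from $o(n^2)$ entries.

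Our approach has two main ideas. The first is that a subspace of constant dimension, spanned by random covariates and random coordinate vectors, retains enough information about the variances on every design. The restriction of $K$ to this subspace can be computed to relative accuracy in nearly linear time.

The second idea handles arbitrary responses. A random submatrix that is too small for matrix concentration still gives a good preconditioner outside a small subspace. We locate the rows and columns responsible for that subspace and repair the preconditioner.

**Contribution.** Table 1 summarizes the results. Learning from model data takes about as long as reading the response. Fitting arbitrary responses takes nearly quadratically many queries, and we determine the power of the logarithm that can be saved.

*Table 1: Entries of $X$ read, for a fixed parameter box and a small fixed error. Lower bounds assume $p\ge n$.*

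| Method | Upper bound | Lower bound |
|---|---|---|
| [KZW+08, LLL+11, WS18, TRZM18] | $np$ | |
| Column sampling (Lemma 5) | $O(n^2)$ | |
| This work, response from the model | $O(n\log^4n)$, also in time | $\Omega(n/\log^2n)$ |
| This work, arbitrary response | $O\big(\frac{n^2(\log\log n)^{12}}{\log^4n}\big)$ | $\Omega\big(\frac{n^2}{\log^4n\,\log\log n}\big)$ |

**Notation.** We write $\ell=\log n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $C$ and $c$ denote large and small positive constants, and "whp" means with probability $1-o(1)$.

**Organization.** Section 2 states the problem. Sections 3 and 4 give the estimators and algorithms. Section 5 contains the theorems and proofs, and Section 6 concludes.

## 2 Linear Mixed Models

Let $X\in[-1,1]^{n\times p}$, and let $K=XX^\top/p$ have eigenvalues $\lambda_1,\dots,\lambda_n$. Note that $\operatorname{tr}K\le n$. The model is
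$$y=X\beta+e,\qquad \beta\sim N(0,\tau I/p),\qquad e\sim N(0,\sigma^2I),$$
with $\beta$ and $e$ independent. Thus $y\sim N(0,M(\theta))$, where $M(\theta)=\sigma^2I+\tau K$.

The parameter $\theta=(\sigma^2,\tau)$ lies in $\Theta=[1/\kappa,\kappa]^2$, with $\kappa\ge2$. Maximizing the likelihood means minimizing
$$f(\theta)=\tfrac1n\left[\log\det M(\theta)+y^\top M(\theta)^{-1}y\right].$$
This is the restricted likelihood objective of [TRZM18] in their genome-wide setting, with zero intercept. We call $\hat\theta\in\Theta$ *$\epsilon$-optimal* if $f(\hat\theta)\le\min_\Theta f+\epsilon$.

An algorithm is given $y$ and may query entries of $X$ adaptively. A query, an arithmetic operation and a random draw each take unit time.

Distance from the truth is measured by
$$d(\theta,\theta')^2=\frac1n\sum_i\Big(\frac{a+b\lambda_i}{1+\lambda_i}\Big)^2,\qquad (a,b)=\theta-\theta'.$$
Let $\bar t$ and $v$ be the mean and variance of the numbers $\lambda_i/(1+\lambda_i)$. Then $d^2=(a+(b-a)\bar t)^2+(b-a)^2v$, so
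$$\|\theta-\theta'\|_\infty\le 2d(\theta,\theta')/\sqrt v.\tag{1}$$
The parameters are identifiable exactly when $v>0$.

**Computational challenges.** The eigenvalues of $K$ may range over all of $[0,n]$. A few large ones can dominate a moment statistic while carrying little information. Also, a $1/n$ fraction of the covariates can contribute a constant to $u^\top Ku$ for a unit vector $u$, so averaging over a few full columns fails.

## 3 Approximate Estimators for High-Dimensional LMMs

### 3.1 Projected variance components

Let $V\in\mathbb R^{n\times m}$ have orthonormal columns. Put $z=V^\top y$ and $G=V^\top KV$, so that $z\sim N(0,\sigma^2I+\tau G)$. Given an approximation $H$ of $I+G$, define
$$\hat\theta=\arg\min_{\theta\in\Theta}\left\|H^{-1/2}\big(zz^\top-\sigma^2I-\tau(H-I)\big)H^{-1/2}\right\|_F.\tag{2}$$
This is a least squares problem in two variables. It is the Frobenius fit of [TRZM18], whitened as in Rao's MINQUE [Rao71] and restricted to a subspace.

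### 3.2 A preconditioned form of the likelihood

Suppose that $K=AA^\top$. Put $\bar A=[A,\ I]$ and $D=\operatorname{diag}(\tau I,\sigma^2I)$, so that $M=\bar AD\bar A^\top$. For a positive definite $W$, let
$$T_\theta=D^{1/2}\bar A^\top W^{-1}\bar AD^{1/2}.$$
The nonzero eigenvalues of $T_\theta$ are the eigenvalues of $W^{-1}M$. The projector onto its range is $D^{1/2}\bar A^\top M^{-1}\bar AD^{1/2}$, whose last diagonal block is $\sigma^2M^{-1}$.

Let $g_1(0)=g_2(0)=0$, with $g_1=\log$ and $g_2=1$ on the nonzero spectrum. With $\bar y=(0,y)$, it follows that
$$nf(\theta)=\log\det W+\operatorname{tr}g_1(T_\theta)+\sigma^{-2}\,\bar y^\top g_2(T_\theta)\bar y.\tag{3}$$

## 4 Fast Computational Algorithms

### 4.1 Responses from the model

Algorithm 1 inspects many columns coarsely and a few columns accurately. It adapts precision sampling [AKO11].

> **Algorithm 1: Quadratic form.** Input: $u$ with $\|u\|\le1$, and $\eta\in[1/n,1]$.
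>
> 1. Set $R=\lceil Cn\ell/\eta^2\rceil$ and $t_i=in/R$.
> 2. For $i=1,\dots,R$, choose a uniformly random column $x$ of $X$. Estimate $u^\top x$ by averaging $\|u\|_1\operatorname{sign}(u_a)x_a$ over $\lceil Cn\ell/(\eta^2t_i)\rceil$ indices $a$, drawn with probabilities proportional to $|u_a|$. Record a hit if the squared estimate is at least $t_i$.
> 3. Return $n/R$ times the number of hits.

> **Algorithm 2: Projected variance components.** Input: $y,\kappa,\epsilon$.
>
> 1. Set $\delta=c\epsilon^2/\kappa^4$, $k=\lceil(60\kappa/\delta)^2\rceil$, $m_1=\lceil Ck/\delta\rceil$, $r=\lceil Cm_1^2/\delta^2\rceil$ and $m_2=\lceil Cr/\delta\rceil$.
> 2. Draw $m_1$ independent uniform columns of $X$, and a uniform set of $m_2$ coordinate vectors. Let $V$ be an orthonormal basis of their span, of dimension $m$.
> 3. Compute $H$ as in Lemma 2, with $\eta=1/(4\sqrt m)$.
> 4. Return the estimator (2).

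### 4.2 Arbitrary responses

Set
$$L=\ell^2/(\log\ell)^5,\qquad \rho=400\log\ell.$$

> **Algorithm 3: Likelihood evaluation.**
>
> 1. Draw $N=Cn$ independent uniform column indices. Let $A$ be the matrix of these columns divided by $\sqrt N$. No entries are read yet.
> 2. Find a preconditioner $W=I+FF^\top$, where $F$ consists of $O(\rho n/L)$ rescaled columns of $A$ (Lemma 7).
> 3. Represent $\bar A^\top W^{-1}\bar A$ using $O(\rho n/L)$ rows of $F$ and sparse random samples of $A$ (Lemma 8).
> 4. Evaluate (3) on a grid in $\Theta$, replacing $g_1,g_2$ by polynomials of degree $O(\sqrt L)$ (Lemma 6).

## 5 Theoretical Guarantees

We use two classical facts.

- *Jackson's theorem.* A function on $[-R,R]$ whose $(j-1)$-th derivative is $1$-Lipschitz lies within $O_j((R/D)^j)$ of a polynomial of degree $D\ge j$. The polynomial can be taken even if the function is even.
- *The Marchenko–Pastur law* [MP67]. If $S$ is an $m\times m$ matrix of independent signs, the singular value distribution of $S/\sqrt m$ converges in probability to a law with a density on $[0,2]$.

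### 5.1 Learning in nearly linear time

**Theorem 1 (Learning from model data).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1$, $n\ge(\kappa/\epsilon)^C$, $X\in[-1,1]^{n\times p}$ and $y\sim N(0,M(\theta^*))$ with $\theta^*\in\Theta$. Algorithm 2 runs in time $(\kappa/\epsilon)^Cn\log^4n$. With probability at least $0.9$, its output is $\epsilon$-optimal and satisfies*
$$d(\hat\theta,\theta^*)\le\epsilon,\qquad\|\hat\theta-\theta^*\|_\infty\le2\epsilon/\sqrt v.$$

The proof uses three lemmas.

**Lemma 1.** *Algorithm 1 takes time $O(n\ell^3/\eta^4)$. With probability at least $1-n^{-10}$, its output is within $\eta(1+u^\top Ku)$ of $u^\top Ku$.*

*Proof.* The cost is $O(\sum_{i\le R}R\ell/(\eta^2i))=O(n\ell^3/\eta^4)$.

The averaged terms are unbiased and bounded by $\sqrt n$. By Hoeffding's inequality, except with probability $n^{-11}$, the $i$-th estimate has error at most $\eta\sqrt{t_i}/10$ for every $i$. The number of hits then lies between the two counts of the events $(u^\top x)^2\ge(1\pm\eta/10)^2t_i$.

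Each count is a sum of independent indicators. We have $(u^\top x)^2\le n$ and $\mathbb E(u^\top x)^2=u^\top Ku$. After scaling by $n/R$, the means of both counts are therefore within $\frac\eta4u^\top Ku+n/R$ of $u^\top Ku$. Since $n/R\le\eta^2/(C\ell)$, Bernstein's inequality bounds their deviations by $\frac\eta2(1+u^\top Ku)$. ∎

The next lemma uses the coarse-to-fine regularization of [KLM+14].

**Lemma 2.** *Let $36m/n\le\eta\le1/2$. In time $n\ell^4(m/\eta)^{O(1)}$ one can compute $H$ such that, with probability at least $1-n^{-5}$,*
$$(1-\eta)(I+G)\preceq H\preceq(1+\eta)(I+G).$$

*Proof.* Suppose that $\lambda\ge1$ and that we know $H_0$ with $H_0/4\preceq\lambda I+G\preceq2H_0$. The vectors $u=VH_0^{-1/2}(e_a\pm e_b)/3$ satisfy $\|u\|\le1$ and $u^\top Ku\le1$.

Apply Lemma 1 to them with accuracy $\eta/(36m)$. Polarization gives each entry of $H_0^{-1/2}GH_0^{-1/2}$ within $\eta/(4m)$. This determines $\lambda I+G$ within factors $1\pm\eta$, and the result can serve as $H_0$ for $\lambda/2$.

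Start from a power of two $\lambda\in[n,2n)$ with $H_0=\lambda I$, and halve until $\lambda=1$. ∎

The third lemma says that if the spectrum of $G$ is concentrated, then so is that of $K$, around the same value.

**Lemma 3 (Identification).** *In Algorithm 2, let $g_-$ and $g_+$ be the $k$-th smallest and $k$-th largest eigenvalues of $G$. With probability at least $0.97$, we have $g_-\le3/2$ and*
$$\frac1n\sum_i\min\{(\lambda_i-g_+)^2,1\}\le12\delta+2(g_+-g_-).\tag{4}$$

*Proof.* We have $\delta\le1/4$, $r/n\le\delta$ and $g_-\le g_+$. Let $P$ project onto the eigenvalues of $K$ that are at most $n/r$. Then $I-P$ has rank less than $r$. Put $\mu=\operatorname{tr}(KP)/n\le1$.

*Coordinate vectors.* The diagonal entries of $KP$ lie in $[0,1]$. With probability $0.99$, its sampled principal submatrix has mean eigenvalue at most $\mu+\delta$. That submatrix is positive semidefinite, so at least $m_2\delta/2\ge k+r$ of its eigenvalues are at most $\mu+2\delta$. Adding $K(I-P)$ loses at most $r$ of them. Hence
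$$g_-\le\mu+2\delta\le3/2.\tag{5}$$
If $g_+>2$, then (4) is trivial. Assume that $g_+\le2$.

*Covariates.* Let $X_J$ hold the sampled columns. Put $K_0=P$, $K_1=P\min(K,5)$ and $A_s=X_J^\top K_sX_J/n$ for $s=0,1$.

The diagonal entries of $A_s$ are independent, lie in $[0,5]$, and have mean $\operatorname{tr}(K_sK)/n$. Each off-diagonal entry has second moment $\operatorname{tr}((K_sK)^2)/n^2\le25/r$. So with probability $0.98$, for both $s$, the average diagonal entry is within $\delta$ of its mean and the off-diagonal part has norm at most $\delta$.

The matrix $G-g_+I$ has fewer than $k$ positive eigenvalues, and $K-g_+I\succeq K_1-g_+K_0$. Since the columns of $X_J$ lie in the range of $V$, the matrix $A_1-g_+A_0$ also has fewer than $k$ positive eigenvalues. Its off-diagonal part has norm at most $3\delta$, so fewer than $k$ of its diagonal entries exceed $3\delta$. The average diagonal entry is then at most $3\delta+5k/m_1\le4\delta$, which gives
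$$\frac1n\sum_{\lambda_i\le n/r}\lambda_i\big(\min(\lambda_i,5)-g_+\big)\le7\delta.$$

For $\lambda\ge0$ and $0\le g\le2$,
$$\min\{(\lambda-g)^2,1\}\le\lambda(\min(\lambda,5)-g)-g(\lambda-g).$$
Indeed, the right side equals $(\lambda-g)^2$ when $\lambda\le5$, and is at least $\lambda$ otherwise. Summing bounds the left side of (4) by $7\delta+g_+(g_+-\mu)+r/n$. Now apply (5). ∎

*Proof of Theorem 1.* The running time follows from Lemma 2. Condition on $V$ and $H$, which are independent of $y$, and assume the conclusions of Lemmas 2 and 3.

*Error in the subspace.* Write $H^{-1/2}(I+G)H^{-1/2}=I+E$, so that $\|E\|_F\le1/2$. Put $\xi=H^{-1/2}z$ and $S(\theta)=(\sigma^2-\tau)H^{-1}+\tau I$. The covariance of $\xi$ is $S(\theta^*)+\tau^*E$, which has norm at most $2\kappa$. Hence $\operatorname{Var}(\xi^\top B\xi)\le8\kappa^2\|B\|_F^2$ for symmetric $B$.

With probability $0.99$, the projection of $\xi\xi^\top-\mathbb E\xi\xi^\top$ onto $\operatorname{span}\{H^{-1},I\}$ therefore has Frobenius norm at most $40\kappa$. The estimator (2) projects $\xi\xi^\top$ onto the convex subset $S(\Theta)$ of this span. Projection is a contraction, so $\|S(\hat\theta)-S(\theta^*)\|_F\le40.5\kappa$.

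Put $(a,b)=\hat\theta-\theta^*$ and $h(\lambda)=(a+b\lambda)/(1+\lambda)$. Then
$$\|h(G)\|_F\le(1+\eta)\,\|S(\hat\theta)-S(\theta^*)+bE\|_F<60\kappa.$$

*Transfer to $K$.* Fewer than $k$ eigenvalues $g$ of $G$ have $|h(g)|>\delta$. As $h$ is monotone, $|h(g_\pm)|\le\delta$. Since $g_-\le3/2$, this implies
$$|b-a|\min\{g_+-g_-,1\}\le18\delta.$$
Also $|h(\lambda)|\le\delta+|b-a|\min\{|\lambda-g_+|,1\}$ and $|b-a|\le2\kappa$. By (4), whose left side is at most one,
$$d(\hat\theta,\theta^*)^2\le2\delta^2+2(b-a)^2\big(12\delta+2\min\{g_+-g_-,1\}\big)=O(\kappa^2\delta).$$
By the choice of $\delta$, this is at most $\epsilon^2/(2\kappa^2)$. The parameter bound follows from (1).

*Optimality.* Let $r_i=(\sigma^{*2}+\tau^*\lambda_i)/(\sigma^2+\tau\lambda_i)\in[\kappa^{-2},\kappa^2]$. Then $\mathbb Ef(\theta)-\mathbb Ef(\theta^*)=\frac1n\sum_i(r_i-1-\log r_i)$. Consequently
$$c_\kappa\, d(\theta,\theta^*)^2\le\mathbb Ef(\theta)-\mathbb Ef(\theta^*)\le\kappa^2d(\theta,\theta^*)^2.\tag{6}$$
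Moreover $f-\mathbb Ef=\frac1n\sum_ir_i(\chi_i-1)$, with independent $\chi^2_1$ variables $\chi_i$. For every $\theta$, the weight $r_i$ is monotone in $\lambda_i$. Summation by parts and Doob's maximal inequality give
$$\mathbb E\sup_\Theta|f-\mathbb Ef|=O(\kappa^2/\sqrt n).\tag{7}$$
Together, (6) and (7) show that $\hat\theta$ is $\epsilon$-optimal outside a further event of probability $0.01$. ∎

The dependence on $n$ is optimal up to logarithms.

**Theorem 2 (Lower bound for model data).** *For each $\kappa\ge2$ there is $\epsilon>0$ such that the following holds for $p\ge n$. An algorithm that returns an $\epsilon$-optimal point with probability $0.9$, for all $X$ and $\theta^*$ as in Theorem 1, needs $\Omega(n/\log^2n)$ queries.*

*Proof.* Let $S$ be an $n\times n$ matrix of independent signs, and let $\alpha$ be a small constant. By repeating columns, rescaling and padding with zeros, form $X$ with $K=\alpha SS^\top/n$.

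Compare $\theta^*=(1,1)$ with $\theta^*=(1-\alpha,2)$. By the Marchenko–Pastur law, $v$ is bounded below whp. By (1), (6) and (7), an $\epsilon$-optimal point distinguishes the two cases when $\epsilon$ is small.

In either case we may write $y=S\beta+e$, with $\beta\sim N(0,\alpha\tau I/n)$. We show that both transcripts are close to one in which $y\sim N(0,(1+\alpha)I)$ and all queried entries of $S$ are independent signs.

*The response.* Given $\beta$, replace the signs by standard Gaussians one at a time. Three moments agree, and the density of $e_i$ has an integrable fourth derivative. The law of $y$ therefore changes by $O(n\sum_j\beta_j^4)$ in total variation. Replacing the resulting variance $\sigma^2+\|\beta\|^2$ by $1+\alpha$ costs $O(\sqrt n\,|\|\beta\|^2-\alpha\tau|)$. The expected total is $O(\alpha)$.

*The answers.* Given $y$, $\beta$ and all other entries, $S_{ij}$ has mean $\tanh(\beta_j(e_i+\beta_jS_{ij})/\sigma^2)$. The maximum of its square over $i,j$ has expectation $O(\ell^2/n)$. A sign with mean $t$ has Kullback–Leibler divergence at most $t^2$ from a uniform sign. By Jensen's inequality and the chain rule, $Q$ answers have expected divergence $O(Q\ell^2/n)$ from independent signs, given $y$. Pinsker's inequality finishes the proof. ∎

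### 5.2 Fitting arbitrary responses

In this subsection, constants may depend on $\kappa$ and $\epsilon$.

**Theorem 3 (Likelihood evaluation).** *Fix $\kappa\ge2$ and $\epsilon>0$. For every $X\in[-1,1]^{n\times p}$ and every $y$ with $\|y\|^2\le n$, Algorithm 3 approximates $f$ within $\epsilon$ uniformly on $\Theta$, with probability at least $0.9$ for large $n$. It uses*
$$O\big(n^2(\log\log n)^{12}/\log^4n\big)$$
*queries and time polynomial in $n$. In particular, an $\epsilon$-optimal point can be found at this cost.*

The proof uses two known inequalities. Part (i) follows from [Tro12, Lemma 3.4] and the bound $e^x\le1+x+x^2$ on $[-1,1]$. Part (ii) is [FR13, Theorem 8.11].

**Lemma 4.** *(i) For independent centered symmetric $r\times r$ matrices $Y_i$ with $\|sY_i\|\le1$,*
$$\mathbb E\operatorname{tr}\exp\Big(s\sum_iY_i\Big)\le r\exp\Big(s^2\Big\|\sum_i\mathbb EY_i^2\Big\|\Big).$$
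*(ii) For independent centered scalars $\eta_i$, an independent copy $\eta'$, and fixed matrices $M_{ij}$,*
$$\mathbb E\Big\|\sum_{i\ne j}\eta_i\eta_jM_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}\eta_i\eta_j'M_{ij}\Big\|.$$

We record a consequence. Let the $\eta_i$ be independent and centered with $|\eta_i|\le\ell^2$. Let the $M_i$ have dimensions $O(n)$, with $\|\sum M_iM_i^\top\|$ and $\|\sum M_i^\top M_i\|$ at most $\nu^2$. Applying (i) to the symmetric dilations, with $s=1/(\ell^2\nu)$, gives
$$\mathbb E\Big\|\sum_i\eta_iM_i\Big\|=O(\ell^3\nu).\tag{8}$$
The same bound holds for the expected maximum of $O(n)$ such norms.

A standard sampling argument removes the dependence on $p$.

**Lemma 5.** *Let $f_A$ be the objective with $K$ replaced by $AA^\top$, where $N\ge n$. For each $\theta\in\Theta$, $\mathbb E|f_A(\theta)-f(\theta)|=O(\sqrt{n/N})$.*

*Proof.* Put $E=M_A-M=\tau(AA^\top-K)$. Then $\mathbb EE^2\preceq\tau^2(n/N)K$. The quadratic terms differ by at most $\kappa\|y\|\|EM^{-1}y\|$.

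By concavity, the difference of the log-determinants lies between $\operatorname{tr}M_A^{-1}E$ and $\operatorname{tr}M^{-1}E$. Its absolute value is thus at most $\sqrt n\|EM^{-1}\|_F+\kappa\operatorname{tr}(EM^{-1}E)$. Each of these bounds has expectation $O(n\sqrt{n/N})$. ∎

**Sparse samples.** A *sample* $\tilde A$ keeps each entry of $A$ independently with probability $\ell^{-6}$, multiplied by $\ell^6$. It costs $O(n^2/\ell^6)$ queries, except with exponentially small probability.

For a random matrix $R$ with both dimensions at most $2N$, define a norm by
$$[\![R]\!]^2=\|\mathbb ER\|^2+2Ns_R^2,\qquad s_R^2=\sup_{\|u\|=\|w\|=1}\operatorname{Var}(u^\top Rw).$$
For independent $R$ and $R'$, conditioning on $R'$ gives $s_{RR'}^2\le\|\mathbb ER\|^2s_{R'}^2+s_R^2[\![R']\!]^2$. Hence
$$[\![RR']\!]\le[\![R]\!]\,[\![R']\!].\tag{9}$$
Since $|A_{ij}|\le N^{-1/2}$, we also have $[\![\tilde A-A]\!]=O(\ell^3)$.

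Call a positive semidefinite matrix $T$ *accessible* if, for each constant $b$, we can use $O(\log\ell)$ fresh samples to generate a random matrix $\tilde T$ with
$$\mathbb E\tilde T\succeq0,\qquad\|\mathbb E\tilde T-T\|\le\ell^{-b},\qquad[\![\tilde T]\!]\le e^{O(\log^2\ell)}.$$

**Lemma 6.** *Let $T$ be accessible and $\Gamma\ge\|T\|+1$. Let $g$ be a polynomial of degree $O(\sqrt L)$, bounded by $\ell^{O(1)}$ on $[0,\Gamma]$. For any constant $b$ and any $O(n)$ unit vectors $u$, whp $O(\ell)$ samples give all the values $u^\top g(T)u$ within $\ell^{-b}$.*

*Proof.* Expand $g$ in Chebyshev polynomials on $[0,\Gamma]$. By the three-term recurrence, the $j$-th of them is $O(j^2)$-Lipschitz in spectral norm on symmetric matrices with spectrum in that interval. So replacing $T$ by $\mathbb E\tilde T$ causes an error below any chosen power of $1/\ell$.

Write $g(x)=\sum_jc_jx^j$. The same expansion gives $\sum_j|c_j|\le e^{O(\sqrt L)}$. With independent copies $\tilde T_i$, the matrix $\sum_jc_j\tilde T_1\cdots\tilde T_j$ has mean $g(\mathbb E\tilde T)$. By (9), its $[\![\cdot]\!]$-norm is $e^{O(\sqrt L\log^2\ell)}=n^{o(1)}$.

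Each quadratic form thus has variance $n^{-1+o(1)}$. The median of three estimates fails with probability $n^{-2+o(1)}$, and a union bound applies. ∎

The next lemma is the main step. It oversamples by $\rho=O(\log\log n)$, where matrix concentration would require $\log n$. Refining a uniform sample is a familiar strategy [CLM+15]; here we repair only the subspace on which the sample fails.

Let $B$ have dimensions at most $N$ and columns $b_i$ with $\|b_i\|^2\le\delta$, where $1/L\le\delta=O(1/L)$. Put
$$\bar B=[B,\ I],\qquad\Sigma=I+BB^\top,\qquad W(\omega)=I+\sum_i\omega_ib_ib_i^\top.$$
Call weights $\omega$ *admissible* if they lie in $[0,L/\rho]$, have support of size $O(\rho n/L)$, and satisfy $\Sigma/(2\ell)\preceq W(\omega)\preceq2\ell\Sigma$.

**Lemma 7 (Repair).** *Suppose a subroutine whp makes $T(\omega)=\bar B^\top W(\omega)^{-1}\bar B$ accessible for any given admissible $\omega$. With $O(1)$ calls and $O(\ell)$ further samples, whp one finds admissible $\omega,\omega'$ such that*
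$$W(\omega),W(\omega')\succeq\Sigma/9,\qquad W(\omega)^{-1}+W(\omega')^{-1}\succeq\Sigma^{-1}/5.$$

*Proof.* Put $\pi=\rho\delta$. A *draw* with protected set $\mathcal H$, where $|\mathcal H|=O(n/L)$, sets $\omega_i=1$ on $\mathcal H$. Every other weight is independently $1/\pi$ with probability $\pi$, and zero otherwise.

Write $v_i=\Sigma^{-1/2}b_i$, $\eta_i=\omega_i-1$, and
$$\hat W=\Sigma^{-1/2}W(\omega)\Sigma^{-1/2}=I+\Delta,\qquad\Delta=\sum_{i\notin\mathcal H}\eta_iv_iv_i^\top.$$
We have $\sum_iv_iv_i^\top\preceq I$ and $|\eta_i|\le\ell^2$. The summands of $\Delta$ have norm at most $1/\rho$, and $\mathbb E\Delta^2\preceq I/\rho$.

*Step 1: a draw has few bad directions.* By Lemma 4(i) with $s=\pm\rho/4$, the expected number of eigenvalues of $\Delta$ outside $[-\frac12,\frac12]$ is at most $2Ne^{-\rho/16}$. So whp there are at most $n\ell^{-24}$.

Repeat the calculation with $\Sigma_\ell=\ell I+BB^\top$ as the whitening matrix. This replaces $\rho$ by $\rho\ell$, so whp $-\Sigma_\ell/2\preceq W(\omega)-\Sigma\preceq\Sigma_\ell/2$. Since $W(\omega)\succeq I$, it follows that $\ell W(\omega)\succeq\Sigma/2$ and $W(\omega)\preceq2\ell\Sigma$. Thus a draw is admissible whp.

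The average of two admissible draws is admissible. By Weyl's inequalities, its $\hat W$ has at most $2n\ell^{-24}$ eigenvalues outside $[\frac12,\frac32]$.

*Step 2: a given subspace can be protected.* Let $P$ be a projector fixed before the draw. Put $z_i=Pv_i$ and suppose that $\|z_i\|\le\zeta:=\ell^{-7}$ for $i\notin\mathcal H$. We claim that $\|\Delta P\|=o(1)$ whp. With indices outside $\mathcal H$,
$$P\Delta^2P=\sum_i\eta_i^2\|v_i\|^2z_iz_i^\top+\sum_{i\ne j}\eta_i\eta_j\langle v_i,v_j\rangle z_iz_j^\top.$$
The first sum has mean at most $I/\rho$. By (8), its expected deviation in norm is $O(\ell^3\zeta)$.

By Lemma 4(ii), the second sum has expected norm at most $4\mathbb E\|\sum_i\eta_iz_iw_i^\top\|$. Here
$$w_i=P\Delta'v_i=\sum_j\eta_j'\langle v_j,v_i\rangle z_j,$$
and $\Delta'$ is an independent copy of $\Delta$. By (8), $\mathbb E\max_i\|w_i\|=O(\ell^3\zeta)$. Also $\|\sum_iw_iw_i^\top\|\le\|\Delta'\|^2\le\ell^4$.

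Apply (8) conditionally on $\Delta'$, with $\nu=\max_i\|w_i\|+\ell^2\zeta$. Altogether, $\mathbb E\|\Delta P\|^2\le1/\rho+O(\ell^6\zeta)=o(1)$.

*Step 3: the set to protect can be found.* Let $\omega$ be a draw or an average of two draws. Let $P(\omega)$ project onto the eigenvalues of $\hat W$ outside $[\frac14,4]$. Fix a smooth $\phi$ with values in $[0,1]$ that is zero on $[\frac12,2]$ and one outside $[\frac14,4]$.

The matrix $\Sigma^{-1/2}\bar B$ has orthonormal rows. So, with $T=T(\omega)$,
$$s_i:=[T\phi(T)]_{ii}=v_i^\top\hat W^{-1}\phi(\hat W^{-1})v_i.$$
Step 1 gives $s_i\ge\|P(\omega)v_i\|^2/(2\ell)$ and $\sum_is_i\le4n\ell^{-23}$.

We have $\|T\|\le2\ell$. Apply Jackson's theorem to $t\mapsto\phi(t^2)$. It shows that degree $\ell^{3/4}$ suffices to approximate $\phi$ on $[0,2\ell+1]$ within any fixed power of $1/\ell$. Lemma 6 therefore estimates every $s_i$ within $\ell^{-16}$.

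Let $\mathcal H(\omega)$ consist of the indices whose estimates exceed $2\ell^{-16}$. It has at most $4n\ell^{-7}$ elements. Any protected set containing it meets the hypothesis of Step 2 for $P(\omega)$.

*Step 4: four draws suffice.* If $Y\succeq0$ and $\|(Y-I)P\|=o(1)$, then writing $Y$ in blocks shows that
$$Y\succeq P-o(1)I.\tag{10}$$
Draw $\omega_1$ with no protected set, and then $\omega_2$ with protected set $\mathcal H(\omega_1)$. We have $\hat W_1\succeq(I-P(\omega_1))/4$. By Step 2 and (10), $\hat W_2\succeq P(\omega_1)-o(1)I$. So $\omega=(\omega_1+\omega_2)/2$ has $\hat W\succeq I/9$.

Repeat this construction with $\mathcal H(\omega)$ added to both protected sets. The resulting $\omega'$ has $\hat W'\succeq I/9$ and $\|(\hat W'-I)P(\omega)\|=o(1)$. Hence $\|(\hat W'^{-1}-I)P(\omega)\|=o(1)$, and (10) gives $\hat W'^{-1}\succeq P(\omega)-o(1)I$. Adding $\hat W^{-1}\succeq(I-P(\omega))/4$ completes the proof. ∎

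We will apply Lemma 7 to the columns of $A/\sqrt L$. Its subroutine comes from another application of the same lemma, to rows.

**Lemma 8.** *Let $B=A/\sqrt L$, and let $W=W(\omega)$ for admissible $\omega$. Using $O(\rho^2n^2/L^2)$ queries and $O(\ell)$ samples, whp one can make $\bar A^\top W^{-1}\bar A$ accessible.*

*Proof.* Write $W=I+FF^\top$. The columns of $F$ are the $O(\rho n/L)$ selected columns of $A$, scaled by $\sqrt{\omega_j/L}\le\rho^{-1/2}$. Each row of $F$ thus has squared norm $O(1/L)$. Put
$$\bar F=\begin{bmatrix}F\\I\end{bmatrix},\qquad Y=\begin{bmatrix}\bar A\\0\end{bmatrix}.$$
Let $\Pi$ project onto the orthogonal complement of the range of $\bar F$. Its first diagonal block is $W^{-1}$, so our target is $Y^\top\Pi Y$. Admissibility gives $\|\Pi Y\|^2\le2\ell L$.

*Row weights.* For row weights $\mu$ admissible for $F^\top$, the matrix $W_\mu=I+F^\top\operatorname{diag}(\mu)F$ can be computed exactly with $O(\rho^2n^2/L^2)$ queries. We have $\|\bar FW_\mu^{-1/2}\|^2\le2\ell$ and $\|W_\mu^{-1/2}\|\le1$. Two independent samples and (9) therefore make $\bar FW_\mu^{-1}\bar F^\top$ accessible.

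Lemma 7, applied to $F^\top$, now gives row weights $\mu,\mu'$. The matrix
$$U=\bar F\big((W_\mu^{-1}+W_{\mu'}^{-1})/18\big)^{1/2}$$
satisfies $I/90\preceq U^\top U\preceq I$. For $j=O(\log\ell)$, the positive semidefinite matrix $\Pi_j=(I-UU^\top)^j$ is within any fixed power of $1/\ell$ of $\Pi$. By (9), $2j$ samples give an unbiased estimate of $\Pi_j$ with $[\![\cdot]\!]$-norm $e^{O(\log^2\ell)}$.

*Removing the large part of $Y$.* Put $S=\operatorname{diag}(\mu,1,\dots,1)$ and $R=W_\mu^{-1}\bar F^\top S$. This matrix is known exactly. It satisfies $R\bar F=I$ and $\|R\|\le\|\bar FR\|\le9L$. Consequently
$$E=(I-\bar FR)Y=(I-\bar FR)\Pi Y$$
has norm $\ell^{O(1)}$, and $\Pi E=\Pi Y$. The lower block of $E$ is $-RY$, so $\|RY\|\le\ell^{O(1)}$ as well.

Estimate $\bar F$ and $Y$ from independent samples, with errors $\Delta_1$ and $\Delta_2$. The resulting estimate of $E$ is
$$E+(I-\bar FR)\Delta_2-\Delta_1RY-\Delta_1R\Delta_2.$$
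It is unbiased and has $[\![\cdot]\!]$-norm $\ell^{O(1)}$. A product of independent estimates of the three factors of $E^\top\Pi_jE$ proves accessibility. ∎

*Proof of Theorem 3.* Both $f$ and $f_A$ are $O(1)$-Lipschitz on $\Theta$. By Lemma 5 and Markov's inequality, with $N/n$ a large constant, it suffices to evaluate $f_A$ at $O(1)$ grid points.

Apply Lemma 7 to $B=A/\sqrt L$ with $\delta=1/L$. Lemma 8 supplies the subroutine, since multiplying on both sides by a known bounded diagonal matrix preserves accessibility. We obtain $W=I+FF^\top$ with
$$\tfrac19(I+AA^\top/L)\preceq W\preceq I+AA^\top.$$
The upper bound holds because the weights are at most $L$. So the nonzero spectrum of $T_\theta$ lies in $[1/\kappa,9\kappa L]$, and Lemma 8 makes $T_\theta$ accessible. Also $0\le\log\det W\le\|F\|_F^2=o(n)$.

In (3), take $g_1,g_2$ linear on $[0,1/\kappa]$. The functions $t\mapsto g_i(t^2)$ are $O(1)$-Lipschitz. By Jackson's theorem, polynomials of degree $O(\sqrt L)$ approximate $g_1,g_2$ on $[0,10\kappa L]$ to any fixed accuracy. Apply Lemma 6 to the $N+n$ coordinate vectors and to the direction of $\bar y$. This evaluates $f_A(\theta)$ to the required accuracy.

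The total number of queries is $O(\rho^2n^2/L^2+n^2/\ell^5)$, as claimed. ∎

### 5.3 The exponent four is optimal

**Theorem 4 (Lower bound for arbitrary responses).** *There is an absolute $\epsilon>0$ such that the following holds for fixed $\kappa\ge2$ and $p\ge n$. An algorithm that returns an $\epsilon$-optimal point with probability $0.9$, for every $X\in[-1,1]^{n\times p}$ and every $y$ with $\|y\|^2\le n$, needs*
$$\Omega\big(n^2/(\log^4n\,\log\log n)\big)$$
*queries.*

We use moment matching, as in lower bounds for estimating unseen species [VV11, WY19]. The next lemma controls adaptivity.

Consider a deterministic algorithm that makes $Q$ distinct queries to $\Xi+\beta uw^\top$. Here $\Xi$ is an $m\times m$ standard Gaussian matrix, and $u,w$ are independent uniform sign vectors. Let $Z(\beta)$ be the likelihood ratio of the transcript against $\beta=0$. It extends to an even entire function of $\beta$.

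**Lemma 9.** *Put $\Lambda=\log(e+m^2/Q)$. For complex $\beta$ with $|\beta|\le\beta_0:=c(Q\Lambda)^{-1/4}$, we have $\mathbb E|Z(\beta)|^4\le e$ under the null law.*

*Proof.* View the queries as edges between $m$ row vertices and $m$ column vertices. For a vertex set $S$, let $\chi_S$ be the product of the corresponding entries of $u$ and $w$. Let $\Omega_t$ be the first $t$ edges, with answers $x_q$, and define
$$Z_t(S)=\mathbb E_{u,w}\Big[\chi_S\prod_{q\in\Omega_t}e^{\beta x_q\chi_q-\beta^2/2}\Big].$$
Then $Z_0(S)=\mathbf 1\{S=\emptyset\}$ and $Z_Q(\emptyset)=Z(\beta)$.

Let $q$ be the next edge, let $x\sim N(0,1)$ be its answer, and put $S'=S\triangle q$. Then $Z_{t+1}(S)=aZ_t(S)+bZ_t(S')$, where $a=e^{-\beta^2/2}\cosh\beta x$ and $b=e^{-\beta^2/2}\sinh\beta x$.

The function $a$ is even in $x$, and $b$ is odd. Also $\mathbb Ea=1$, while $a-1=O(|\beta|^2)$ and $b=O(|\beta|)$ in $L^4$. Conditionally on the past, therefore,
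$$\mathbb E|Z_{t+1}(S)|^4\le(1+C|\beta|^4)|Z_t(S)|^4+C|\beta|^2|Z_t(S)|^2|Z_t(S')|^2+C|\beta|^4|Z_t(S')|^4.\tag{11}$$

*Loads.* When $q=\{i,j\}$ is queried, let $k_i$ be $Q/m$ plus the current degree of $i$, counting $q$, and define $k_j$ likewise. Add load $\sqrt{k_j/(2Q\Lambda k_i)}$ to $i$, and the symmetric amount to $j$. Over all edges at $i$, we have $\sum k_j\le2Q$ and $\sum1/k_i\le\Lambda$. By Cauchy–Schwarz, no vertex ever has total load above one.

*A potential.* Let $e_t(S)$ count the edges of $\Omega_t$ inside $S$, and put
$$h_t(S)=\frac{(|S|+1)t}Q+\frac{e_t(S)}{|S|+1}+\sum_{i\in S}\operatorname{load}_t(i),\qquad\Phi_t=\sum_Se^{-h_t(S)}|Z_t(S)|^4.$$
Adding or removing one vertex changes $h_t(S)$ by at most three.

The increment $\gamma(S)=h_{t+1}(S)-h_t(S)$ is determined before $x$ is revealed. It satisfies
$$\gamma(S)\ge1/Q,\qquad\gamma(S)\gamma(S')\ge1/(3Q\Lambda).$$
If $S$ contains exactly one endpoint of $q$, the second bound follows from the product of the two added loads. If $S$ contains neither, then $\gamma(S)\ge(|S|+1)/Q$ and $\gamma(S')\ge1/(|S|+3)$. The remaining case is symmetric. It follows that
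$$|Z_t(S)|^2|Z_t(S')|^2\le\sqrt{Q\Lambda}\,\big(\gamma(S)|Z_t(S)|^4+\gamma(S')|Z_t(S')|^4\big).$$

Insert this in (11) and sum over $S$. The weights of $S$ and $S'$ have bounded ratio, so
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\sum_Se^{-h_{t+1}(S)}|Z_t(S)|^4\Big(1+C\big(|\beta|^4Q+|\beta|^2\sqrt{Q\Lambda}\big)\gamma(S)\Big).$$
For small $c$, the last factor is at most $e^{\gamma(S)}$. Thus $\Phi_t$ is a supermartingale. Finally, $\Phi_0=1$ and $h_Q(\emptyset)=1$. ∎

**Lemma 10.** *There is an absolute $C_0$ with the following property. For $0<a\le1/2$ and each integer $D\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,2D^2/a]$ whose first $D$ moments agree, whose means are at most $C_0$, and for which $\nu_0(\{0\})$ and $\nu_1(\{1\})$ are at least $1-C_0a$.*

*Proof.* Let $\psi(x)=x(x-a)(x-2)\prod_{j\le D}(1-x/j^2)$. Give each root $x$ the weight $2a/\psi'(x)$. By Lagrange interpolation, these weights annihilate all polynomials of degree at most $D$.

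The weights at $0$, $a$ and $2$ are $1$, $-1-O(a)$ and $O(a)$. The weight at $k^2$ is $O(a/k^4)$, because
$$\prod_{j\le D,\ j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=\frac{(D-k)!\,(D+k)!}{2\,(D!)^2}\ge\frac12.$$
Normalize the positive and negative parts, and divide all nodes by $a$. ∎

*Proof of Theorem 4.* Put $m=\lfloor n/3\rfloor$ and $D=\lceil\log m\rceil$. We choose a large constant $B$ and then a small constant $a$. In case $i\in\{0,1\}$, let
$$Y=\frac\Xi B+\frac1{\sqrt m}\sum_{k=1}^ms_ku_kw_k^\top,$$
where $s_k\ge0$, $s_k^2\sim\nu_i$, and all variables are independent.

*The cases are indistinguishable.* Fix the algorithm's random seed, and let $Q=\lfloor c'm^2/(\ell^4\log\ell)\rfloor$. Change the law of one $s_k$ at a time, conditioning on the other summands. This is the setting of Lemma 9 with $\beta=Bs_k/\sqrt m$. For small $c'$ and large $n$, we have $\beta\le\beta_0/2$.

Write $Z(\beta)=\sum_jz_j\beta^{2j}$. Cauchy's formula and Lemma 9 give $\mathbb E|z_j|\le2\beta_0^{-2j}$. The terms with $j\le D$ have equal averages under $\nu_0$ and $\nu_1$. So each change moves the transcript by $O(4^{-D})$ in total variation, and all $m$ changes move it by $o(1)$.

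*Their spectra differ.* Clip the entries of $Y$ to $[-B,B]$ and divide by $B$, obtaining $Y'$. Since $\mathbb EY_{ij}^4$ is bounded by an absolute constant for large $n$, clipping has mean square error $O(B^{-2})$ per entry. With probability $0.99$, therefore,
$$\frac{BY'}{\sqrt m}=S+R,\qquad S=\frac1m\sum_ks_ku_kw_k^\top,\qquad\|R\|_F^2\le Cm/B^2.$$
Repeat each column of $Y'$ exactly $\lfloor p/(2m)\rfloor$ times. Within a design of width $p$, this block has kernel $K'=\alpha Y'Y'^\top/m$ for some $\alpha\in[\frac14,\frac12]$. Put $g(\gamma)=\frac1n\log\det(I+\gamma K')$.

In case 0, whp $S$ has rank at most $2C_0am$. Beyond that rank, the eigenvalues of $K'$ sum to $O(m/B^4)$. The leading ones sum to at most $m$, so by concavity they contribute $O(a\log(1/a))$ to $g(3/2)$. For small $a$,
$$g(3/2)\le C/B^4.\tag{12}$$

In case 1, whp $S$ differs from $\frac1m\sum_ku_kw_k^\top$ by rank at most $2C_0am$. The latter is a product of two normalized sign matrices. By the Marchenko–Pastur law, whp it has $0.8m$ singular values above an absolute constant. Only $O(m/B^2)$ singular values of $R$ exceed half that constant. So $K'$ has $m/2$ eigenvalues of size $\Omega(B^{-2})$, and
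$$g(\gamma)-g(2/3)\ge c_1/B^2\qquad\text{for all }\gamma\ge1.\tag{13}$$

*Their optimizers differ.* Build a block-diagonal $X$ from three groups of rows:

1. the block just described;
2. $m$ rows equal to $m^{-1/2}$ on all remaining columns;
3. zero rows.

Put $t=c_1/(3B^2)$. Let $y$ vanish on the first group and be constant on each of the other two, with squared norms $tn$ and $(1-t)n$. For $\gamma=\tau/\sigma^2$,
$$q(\gamma):=\tfrac1ny^\top(I+\gamma K)^{-1}y=1-t+\frac t{1+(1-\alpha)\gamma}.$$
Up to a uniform $o(1)$ term,
$$f(\theta)=\log\sigma^2+q(\gamma)/\sigma^2+g(\gamma)\ \ge\ 1+\log q(\gamma)+g(\gamma)=:J(\gamma).$$
Equality holds at $\sigma^2=q(\gamma)$. For $\gamma=2/3$ and $\gamma=3/2$, this point lies in $\Theta$.

In case 0, (12) gives $J(\gamma)-J(3/2)\ge t/11-C/B^4\ge t/12$ for all $\gamma\le1$, once $B$ is large. In case 1, (13) gives $J(\gamma)-J(2/3)\ge3t+\log(1-t)\ge t$ for all $\gamma\ge1$.

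For $\epsilon=t/20$, comparing $\hat\tau$ with $\hat\sigma^2$ therefore identifies the case with probability at least $0.89-o(1)$. This contradicts indistinguishability. ∎

## 6 Conclusions

For the two-component LMM on a bounded design, with a fixed parameter box and fixed accuracy, the cost of fitting the variances does not depend on $p$. Model data can be fitted in time nearly linear in $n$. Arbitrary responses need $n^2/(\log n)^{4+o(1)}$ entries when $p\ge n$ and the error is small.

The results have limits. The dependence on $1/\epsilon$ in Theorem 1 is a polynomial of high degree, and we claim no practical speedup. When the spectrum of $K$ is nearly flat, (1) needs a correspondingly small $\epsilon$ to separate the two variances. Theorem 3 saves queries rather than arithmetic. The optimal dependence on $\epsilon$ and the case of several kernels remain open.
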